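# Sharp Approximation Thresholds for the Minimization Problem of the General Viscosity Method with a Nonlinear Gradient Operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** A viscosity scheme for equilibrium problems and strictly pseudocontractive mappings has been stated to minimize $\frac{\mu}{2}\langle Bx,x\rangle-h(x)$ over the common solution set whenever $B$ is Lipschitzian and strongly monotone. This holds for all data only if $B$ is a positively homogeneous gradient. We therefore ask how well the problem can be solved by any method that evaluates $B$. For gradient operators, $h(0)=0$, and condition number $\kappa>1$, we determine the approximation threshold exactly under each of two normalizations. If $B$ and $\nabla h$ vanish at the origin, it is $\frac12\big(1+\sqrt{1+(\sqrt\kappa-1)^2}\big)$. If the origin is feasible, it is an explicit number equal to $\frac12\ln\kappa-\ln3+o(1)$ as $\kappa\to\infty$. Every larger ratio is reached with a number of evaluations independent of the dimension. Every smaller ratio requires a number exponential in the dimension, even with randomization. Without the gradient assumption, the threshold lies between $\kappa/5$ and $\kappa$.

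## 1. Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $H$. For a bifunction $F:C\times C\to\mathbb R$, write $\mathrm{EP}(F)$ for the set of $z\in C$ with $F(z,y)\ge0$ for all $y\in C$. For $i\ge1$, let $S_i:C\to C$ be $k_i$-strictly pseudocontractive, which means that $0\le k_i<1$ and
$$\|S_ix-S_iy\|^2\le\|x-y\|^2+k_i\|(I-S_i)x-(I-S_i)y\|^2,\quad\forall x,y\in C.$$
Under the conditions recalled in Section 2, the set $\Omega=\mathrm{EP}(F)\cap\bigcap_i\mathrm{Fix}(S_i)$ is closed and convex. We assume that it is nonempty.

Let $f:H\to H$ be a contraction with coefficient $\beta$, and let $B:H\to H$ be $k$-Lipschitzian and $\eta$-strongly monotone, that is,
$$\|Bx-By\|\le k\|x-y\|,\qquad\langle Bx-By,x-y\rangle\ge\eta\|x-y\|^2,\quad\forall x,y\in H.$$

In 2006, Marino and Xu [1] studied the iteration
$$x_{n+1}=\alpha_nrf(x_n)+(I-\alpha_nB)Tx_n$$
for a nonexpansive $T$ and a strongly positive linear $B$. Tian [2] combined it with Yamada's hybrid steepest descent method [3], and so allowed $B$ to be nonlinear.

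Che, Li, and Pan [4] built mappings $W_n$ from the family $\{S_i\}$ and considered the scheme
$$\begin{gathered}
u_n\in C,\qquad F(u_n,y)+\frac1{\lambda_n}\langle y-u_n,u_n-x_n\rangle\ge0,\quad\forall y\in C,\\
y_n=\delta_nu_n+(1-\delta_n)W_nu_n,\\
x_{n+1}=\alpha_nrf(x_n)+\beta_nx_n+\big((1-\beta_n)I-\mu\alpha_nB\big)y_n.
\end{gathered}\tag{1.1}$$
Their assumptions imply $r\beta<\mu\eta$, which we assume throughout. They obtained strong convergence to the point $z\in\Omega$ satisfying
$$\langle(\mu B-rf)z,y-z\rangle\ge0,\quad\forall y\in\Omega.\tag{1.2}$$
Recently, Sulaver [5] obtained convergence of a related scheme with $W$-mappings under weaker conditions on the parameters. There too the limit is identified by a variational inequality.

The main theorem of [4] also describes (1.2) as the optimality condition of
$$\min_{x\in\Omega}\Phi(x),\qquad\Phi(x)=\frac\mu2\langle Bx,x\rangle-h(x),\qquad\nabla h=rf.\tag{1.3}$$
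This description is correct for self-adjoint linear $B$, but not in general (Proposition 3.1). Even when $B$ is a gradient, $\Phi$ need not be convex or differentiable. This raises the following question.

*How well can (1.3) be solved, by a viscosity scheme or by any other method that evaluates $B$?*

To state the answer, we normalize $h(0)=0$ and put
$$A=\frac{\mu B-r\beta I}{\mu\eta-r\beta},\qquad G(x)=\frac{r\beta\|x\|^2-2h(x)}{\mu\eta-r\beta},\qquad g=G+\iota_\Omega,$$
where $\iota_\Omega$ is $0$ on $\Omega$ and $+\infty$ elsewhere. The function $G$ is convex. Up to a positive factor, (1.3) becomes
$$J_*=\inf_{x\in H}J(x),\qquad J(x)=\langle Ax,x\rangle+g(x).\tag{1.4}$$
Here $A$ is $1$-strongly monotone and $\kappa$-Lipschitzian. One may always take $\kappa=(\mu k+r\beta)/(\mu\eta-r\beta)$, and one may take $\kappa=(\mu k-r\beta)/(\mu\eta-r\beta)$ if $B$ is a gradient. For constant $f$ we put $\beta=0$ in these formulas, so that $\kappa=k/\eta$.

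We study (1.4) for any proper lower semicontinuous convex $g$, and distinguish three types of problem.

* **Type 1:** $A0=0$ and $g\ge0$. This covers (1.3) when $B0=f(0)=0$.
* **Type 2:** $g(0)=0$. This covers (1.3) when $0\in\Omega$.
* **Type 3:** $g(0)=0$ and $g$ is positively homogeneous. This special case of type 2 covers (1.3) when $f$ is constant and $\Omega$ is a cone, for instance $\Omega=H$.

For $\rho\ge1$, we call $x$ a *$\rho$-solution* if $J(x)\le\rho J_*$ in type 1, where $J_*\ge0$, and if $J(x)\le J_*/\rho$ in types 2 and 3, where $J_*\le0$.

Let $s=\sqrt\kappa>1$ and $m=\sqrt{\kappa-1}$. For gradient operators, we prove that the number of evaluations needed in type $j$ changes from exponential in the dimension to dimension-free as $\rho$ crosses $\rho_j$, where
$$\begin{gathered}
\rho_1=\frac{1+\sqrt{1+(s-1)^2}}2,\qquad\rho_3=\frac{s+1}{s-1}\ln\frac{s(s+3)}{3s+1},\\
\rho_2=\frac1{1+m}+\frac{s+1}{s-1}\ln\frac{(s+1)(1+m)}{s+1+2m}\qquad\text{if }\kappa\ge\frac{3+\sqrt5}2.
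\end{gathered}\tag{1.5}$$
For smaller $\kappa$, the exact value of $\rho_2$ is given by (3.3). The upper bounds can be realized by running (1.1) with a modified operator, followed in types 2 and 3 by a search along a segment.

The function $\langle Ax,x\rangle$ has been studied in other settings. In traffic networks it is the total cost, and bounds on the price of anarchy [6, 7] compare its minimum with its value at an equilibrium; see [8] for a recent result of this kind in pricing. Roth, Ullman, and Wu [9] maximized revenue from demand queries under a homogeneity assumption that makes the problem convex. Logarithmic guarantees obtained by trying prices on many scales, and the equal-revenue curves that limit them, are familiar from [10], and we use both ideas. Moreover, $-J_*$ includes as a special case the gap defined by the Fitzpatrick function [11]. For gradients, this gap is bounded above by the Fenchel–Young gap and below by Carlier's inequality [12]. To our knowledge, the best ratio attainable by an arbitrary method has not been determined for these operator classes.

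Our proofs also use two established tools: the reduction of smooth strongly convex interpolation to convex interpolation, due to Taylor, Hendrickx, and Glineur [13], and the hidden-direction argument of Nemirovsky and Yudin [14].

## 2. Preliminaries

We denote by $\Gamma_0(H)$ the set of proper lower semicontinuous convex functions on $H$. For $\chi\in\Gamma_0(H)$, its conjugate is $\chi^*$, and $\mathrm{prox}_\chi=(I+\partial\chi)^{-1}$. Recall that $\chi(p)+\chi^*(q)\ge\langle p,q\rangle$, with equality exactly when $q\in\partial\chi(p)$. We fix
$$\kappa>1,\qquad s=\sqrt\kappa,\qquad L=s+1,\qquad\omega=\frac{s-1}{s+1}.$$
Let $\mathcal M_\kappa$ be the class of $1$-strongly monotone $\kappa$-Lipschitzian operators on $H$, and let $\mathcal G_\kappa$ consist of the gradients in $\mathcal M_\kappa$.

A *method* for (1.4) knows $H$, $\kappa$, and $g$, and may perform any computation with them. It learns about $A$ only by evaluating it at successively chosen points, and it finally returns a point of $H$. In a randomized method, the choices depend measurably on the previous answers and on a random seed. We count only evaluations of $A$.

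As in [4], we assume that $F(x,x)=0$, that $F(x,y)+F(y,x)\le0$, that $F$ is upper hemicontinuous in its first variable, and that it is convex and lower semicontinuous in its second. We put $W_n=U_{n,1}$, where $U_{n,n+1}=I$ and
$$U_{n,i}=\tau_i\big(\sigma_iI+(1-\sigma_i)S_i\big)U_{n,i+1}+(1-\tau_i)I,$$
with $\sigma_i\in[k_i,1)$, $\tau_i>0$, and $\sup_i\tau_i<1$. The next lemma is needed only for the statements about scheme (1.1).

**Lemma 2.1** (see [4, Theorem 3.1]). *Let $\mu,r>0$ and $r\beta<\mu(\eta-\mu k^2/2)<1$. Suppose that $\alpha_n\in(0,1)$, $\alpha_n\to0$, and $\sum\alpha_n=\infty$. Suppose also that $\beta_n$ and $\delta_n$ lie in a compact subinterval of $(0,1)$, that $\delta_{n+1}-\delta_n\to0$, and that the numbers $\lambda_n>0$ have a finite positive limit. Then (1.1) converges strongly to the solution of (1.2).*

**Lemma 2.2** (see [15, 16]). *A mapping $P:H\to H$ equals $\mathrm{prox}_\chi$ for some $\chi\in\Gamma_0(H)$ if and only if $P$ and $I-P$ are gradients of differentiable convex functions. In that case both are nonexpansive, and $x\mapsto\chi(Px)+\frac12\|x-Px\|^2$ has gradient $I-P$.*

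**Lemma 2.3** (see [17, Lemma 2.2]). *If $w$ is uniformly distributed on the unit sphere of $\mathbb R^d$, $v$ is a unit vector, and $0<\delta<1$, then $\langle w,v\rangle\ge\delta$ with probability at most $\exp(-d\delta^2/2)$.*

For an operator $A$, we define
$$p(x)=\frac{\kappa x-Ax}{s-1},\qquad q(x)=\frac{Ax-x}{s-1}.$$
Then $p(x)+q(x)=Lx$, and expansion gives
$$\langle Ax,x\rangle=\|x\|^2+(s-1)\langle q(x),x\rangle=\langle p(x),q(x)\rangle+\|x-q(x)\|^2.\tag{2.1}$$

**Lemma 2.4** (compare [13]). *We have $A\in\mathcal G_\kappa$ if and only if there is $\chi\in\Gamma_0(H)$ with $q(x)\in\partial\chi(p(x))$ for all $x$. Every $\chi\in\Gamma_0(H)$ determines exactly one such $A$. In this case $p$ and $q$ are monotone and $L$-Lipschitzian, and*
$$\nabla\Big(\chi(p(x))+\tfrac12\|q(x)\|^2\Big)=Lq(x).\tag{2.2}$$

*Proof.* The inclusion says that $p(x)=\mathrm{prox}_\chi(Lx)$. If $A\in\mathcal G_\kappa$, then $p(\cdot/L)$ and $q(\cdot/L)$ are monotone gradients with sum $I$, so Lemma 2.2 supplies $\chi$. Conversely, given $\chi$, Lemma 2.2 shows that $p$ and $q$ are monotone $L$-Lipschitzian gradients satisfying (2.2). Since $1+(s-1)L=\kappa$, the operator $A=I+(s-1)q$ belongs to $\mathcal G_\kappa$. □

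The last lemma is a standard application of the forward-backward iteration.

**Lemma 2.5.** *Let $D:H\to H$ be monotone and $\Lambda$-Lipschitzian, let $g\in\Gamma_0(H)$, and let $0<\varepsilon\le1$. With a number of evaluations of $D$ depending only on $\Lambda$ and $\varepsilon$, one can find $x$ with $g(x)<\infty$ and*
$$\langle Dx,y-x\rangle+g(y)\ge g(x)-\varepsilon\|x\|\,\|y-x\|,\quad\forall y\in H.\tag{2.3}$$

*Proof.* Put $D'=D+\frac\varepsilon2I$ and $\gamma=\varepsilon/(2(\Lambda+1)^2)$. The mapping $\mathrm{prox}_{\gamma g}\circ(I-\gamma D')$ is a contraction with coefficient $c=(1-\gamma\varepsilon/2)^{1/2}$. Let $z^*$ be its fixed point, and let $z_n$ be its iterates from $z_0=0$. Then
$$e_n:=\gamma^{-1}(z_{n-1}-z_n)+D'z_n-D'z_{n-1}\in D'z_n+\partial g(z_n).$$
We have $\|e_n\|\le2(\gamma^{-1}+\Lambda+1)c^{n-1}\|z^*\|$ and $\|z_n\|\ge(1-c^n)\|z^*\|$. Hence $\|e_n\|\le\frac\varepsilon2\|z_n\|$ for some $n$ depending only on $\Lambda$ and $\varepsilon$. For $x=z_n$, the set $Dx+\partial g(x)$ contains a vector of norm at most $\varepsilon\|x\|$, which gives (2.3). □

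## 3. Main Results

We first identify the operators for which (1.2) does solve (1.3).

**Proposition 3.1.** *If the solution of (1.2) solves (1.3) for $\Omega=H$ and every constant $f$, then $B$ is a positively homogeneous gradient. Conversely, for such $B$ it solves (1.3) for all admissible $\Omega$ and $h$.*

*Proof.* Put $\varphi(x)=\frac12\langle Bx,x\rangle$. Any $z$ solves (1.2) for $rf\equiv\mu Bz$, so the assumption gives $\varphi(y)\ge\varphi(z)+\langle Bz,y-z\rangle$ for all $y,z$. Exchanging $y$ and $z$, we obtain
$$0\le\varphi(y)-\varphi(z)-\langle Bz,y-z\rangle\le k\|y-z\|^2.$$
Thus $\nabla\varphi=B$ and $t\frac d{dt}\varphi(tx)=2\varphi(tx)$. It follows that $\varphi(tx)=t^2\varphi(x)$ and $B(tx)=tBx$ for $t>0$.

Conversely, integration along rays shows that a positively homogeneous gradient $B$ equals $\nabla\varphi$. Then $\Phi$ has the monotone gradient $\mu B-rf$, and (1.2) is its optimality condition. □

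Next, we introduce the constants for types 2 and 3. Define $0<a<b$ and $R>0$ as follows.

(a) In type 3, put $a=(3s+1)/L^2$, $b=s(s+3)/L^2$, and $R=sab$.

(b) In type 2 with $s^2\ge s+1$, put $a=1-\omega m/(1+m)$, $b=1$, and $R=(1+m)a$, where $m=\sqrt{\kappa-1}$.

(c) In type 2 with $s^2<s+1$, put $a=1-(s-1)X/s$, $b=1$, and $R=\kappa a^2$, where $X\in(0,1)$ solves $(s-1)(1+X^2)=2X$.

In each case, set
$$\xi=La-2,\quad\zeta=\frac{b-a}{s-1}\Big(\frac R{ab}-1\Big),\quad\gamma_0=\frac{\xi-\zeta}{2(s-1)},\quad\gamma_1=\frac{\xi+\zeta-2L(b-1)}{2(s-1)}.\tag{3.1}$$
Let $\nu$ be the measure on $[a,b]$ consisting of the density $1/\omega$, an atom $\gamma_0$ at $a$, and an atom $\gamma_1$ at $b$.

**Lemma 3.2.** *In each case $\nu$ is a probability measure, $\xi\ge\zeta>0$, $b^2\le R\le\kappa a^2$, and*
$$\int(1-t)\,d\nu(t)=\frac{\xi^2+\zeta^2}4.\tag{3.2}$$
*Moreover, $\gamma_0=0$ in cases (a) and (b), and $\gamma_1=0$ in case (a).*

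*Proof.* The total mass is $[L(b-a)+\xi-L(b-1)]/(s-1)=1$.

In case (a), we have $b-a=L(b-1)=\xi=\zeta=\omega$, so $\gamma_0=\gamma_1=0$. Since $(a+b)/2=1-\omega^2/2$, (3.2) holds. Both bounds on $R$ reduce to $b\le sa$, that is, to $s+3\le3s+1$.

In case (b), we use $\omega m^2=(s-1)^2$. We find $\xi=\zeta=(s-1)/(1+m)$, $\gamma_0=0$, and $\gamma_1=1/(1+m)$. The left side of (3.2) is $(1-a)^2/(2\omega)=\xi^2/2$. Furthermore, $R=1+2m/L>1$. The inequality $R\le\kappa a^2$ is equivalent to $(1+m)^2\le\kappa R$, and hence to $\kappa\ge L$.

In case (c), we have $sa>1$, so the bounds on $R$ hold. Here
$$\xi=(s-1)(1-LX/s),\qquad\zeta=(s-1)X(L/s-X)>0.$$
The equation for $X$ gives
$$(s-1)\gamma_0=\frac{X(1+s-s^2)}s>0,\qquad\gamma_1=\frac{1-X^2}2,\qquad(s-1)^2\gamma_1^2=X^2s(2-s).$$
The two sides of (3.2) are $(1-a)\big(\gamma_0+\frac{1-a}{2\omega}\big)$ and $\frac12(s-1)^2(\gamma_0^2+\gamma_1^2)$. Both equal $X^2(1+2s-s^2)/(2s^2)$. □

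We define $\rho_1$ by (1.5), and for $j=2,3$ we put
$$\rho_j=\int\frac{d\nu(t)}t=\frac1\omega\ln\frac ba+\frac{\gamma_0}a+\frac{\gamma_1}b.\tag{3.3}$$
In cases (a) and (b) this agrees with (1.5). By (3.2) and Jensen's inequality, $\rho_2,\rho_3>1$. Both equal $\frac12\ln\kappa-\ln3+o(1)$ as $\kappa\to\infty$.

Now we show that these numbers are the exact thresholds.

**Theorem 3.3.** *Let $\kappa>1$ and $j\in\{1,2,3\}$. Consider the problems (1.4) of type $j$ with $A\in\mathcal G_\kappa$.*

(i) *If $\rho>\rho_j$, there is a deterministic method that returns a $\rho$-solution of every such problem, in any Hilbert space, after a number of evaluations depending only on $\kappa$ and $\rho$.*

(ii) *If $1\le\rho<\rho_j$, there is $c=c(\kappa,\rho)>0$ with the following property. For every $d\ge2$ and every randomized method on $\mathbb R^{d+1}$ using at most $N$ evaluations, there is such a problem on which the method returns a $\rho$-solution with probability at most $(N+1)\exp(-cd)$.*

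(iii) *If $1\le\rho<\rho_j$ and $H$ is infinite-dimensional, every randomized method that stops almost surely on each such problem returns a $\rho$-solution with arbitrarily small probability on some of them.*

*The problems in (ii) and (iii) can be taken of the form (1.3) with $h=0$, where $\Omega$ is a hyperplane for $j=1$, a half-space for $j=2$, and $H$ for $j=3$.*

*Proof.* The proof has seven steps. The first four establish (i). We write $\chi$ for a function associated with $A$ by Lemma 2.4.

*Step 1.* We construct affine minorants of $y\mapsto\langle Ay,y\rangle$.

For $x,u,v\in H$ with $\chi^*(u)$ and $\chi(v)$ finite, define
$$\begin{aligned}
\Theta(x,u,v)&=\langle su+v,x\rangle-\chi(v)-\chi^*(u)-\tfrac14\|v-u\|^2\\
&=\|x\|^2+L\langle u,x\rangle-\chi(v)-\chi^*(u)-\tfrac14\|v-u-2x\|^2.
\end{aligned}\tag{3.4}$$
Suppose that $\bar p+\bar q=Ly$. We add the inequalities
$$\begin{gathered}
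\chi(\bar p)\ge\langle u,\bar p\rangle-\chi^*(u),\qquad\chi^*(\bar q)\ge\langle v,\bar q\rangle-\chi(v),\\
\|y-\bar q\|^2\ge\langle v-u,y-\bar q\rangle-\tfrac14\|v-u\|^2,
\end{gathered}$$
and obtain
$$\chi(\bar p)+\chi^*(\bar q)+\|y-\bar q\|^2\ge\Theta(y,u,v).\tag{3.5}$$
Equality holds when
$$u\in\partial\chi(\bar p),\qquad\bar q\in\partial\chi(v),\qquad v-u=2(y-\bar q).\tag{3.6}$$
For $\bar p=p(y)$ and $\bar q=q(y)$, the left side of (3.5) is $\langle Ay,y\rangle$ by (2.1). Therefore,
$$\langle Ay,y\rangle\ge\Theta(x,u,v)+\langle su+v,y-x\rangle,\quad\forall x,y\in H.\tag{3.7}$$

*Step 2.* We prove (i) for type 1.

Choose $\theta\in(0,1)$ with $2\theta/(1-\theta^2)=s-1$. Then $\rho_1=1/(1-\theta^2)$. Put
$$\lambda=\frac{2+\theta}{L-\theta},\qquad Dx=s\,q(x)+\lambda p(x).\tag{3.8}$$
Since $L-2\ge2\theta$, we have $0<\lambda\le1$. The operator $D=(s-\lambda)q+\lambda LI$ is strongly monotone, and its Lipschitz constant is bounded in terms of $\kappa$.

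Take $u=q(x)$ and $v=\lambda p(x)$. From $A0=0$ we get $0\in\partial\chi(0)$, so $\chi(v)\le\chi(p(x))$. Consequently,
$$\chi(v)+\chi^*(u)\le\langle p(x),u\rangle=L\langle u,x\rangle-\|u\|^2.$$
Also, $v-u-2x=(1+\lambda)(\theta x-u)$. Thus (3.4) and (2.1) yield
$$\Theta(x,u,v)\ge\|x\|^2+\|u\|^2-\|\theta x-u\|^2=(1-\theta^2)\langle Ax,x\rangle.$$

Let $x$ satisfy (2.3). We combine the last inequality with (3.7), and use $g\ge0$ and $\|\cdot\|^2\le J$. For every $y$ with $J(y)<\infty$, this gives
$$J(y)\ge\rho_1^{-1}J(x)-\varepsilon\|x\|\,\|y-x\|\ge\rho_1^{-1}J(x)-\varepsilon\big(2J(x)+J(y)\big).$$
Hence, if $2\varepsilon\rho_1<1$,
$$J(x)\le\frac{(1+\varepsilon)\rho_1}{1-2\varepsilon\rho_1}\,J_*.\tag{3.9}$$
Lemma 2.5 with a small $\varepsilon$ proves (i) for $j=1$.

*Step 3.* For types 2 and 3, put
$$Dx=s\,q(bx)+p(ax).\tag{3.10}$$
We show that
$$\langle Ay,y\rangle\ge\int\langle A(tx),x\rangle\,d\nu(t)+\langle Dx,y-x\rangle,\quad\forall x,y\in H.\tag{3.11}$$

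Write $p_t=p(tx)$ and $q_t=q(tx)$, and take $u=q_b$ and $v=p_a$. By (2.2),
$$\begin{aligned}
-\chi(v)-\chi^*(u)&=\chi(p_b)-\chi(p_a)-\langle p_b,q_b\rangle\\
&=L\int_a^b\langle q_t,x\rangle\,dt+\tfrac12\|q_a\|^2+\tfrac12\|q_b\|^2-Lb\langle q_b,x\rangle.
\end{aligned}$$
Furthermore, $v-u-2x=\xi x-q_a-q_b$, and
$$\begin{aligned}
&\tfrac12\|q_a\|^2+\tfrac12\|q_b\|^2-\tfrac14\|\xi x-q_a-q_b\|^2\\
&\quad=\tfrac14\|q_b-q_a-\zeta x\|^2+\frac{\xi-\zeta}2\langle q_a,x\rangle+\frac{\xi+\zeta}2\langle q_b,x\rangle-\frac{\xi^2+\zeta^2}4\|x\|^2.
\end{aligned}$$
We substitute these identities in the second line of (3.4). By (3.1), the inner products with $x$ add up to $(s-1)\int\langle q_t,x\rangle\,d\nu$. By (3.2), the remaining coefficient of $\|x\|^2$ is $\int t\,d\nu$. Since $A(tx)=tx+(s-1)q_t$, we arrive at
$$\Theta(x,q_b,p_a)=\int\langle A(tx),x\rangle\,d\nu(t)+\tfrac14\|q_b-q_a-\zeta x\|^2.\tag{3.12}$$
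Now (3.11) follows from (3.7).

*Step 4.* We prove (i) for types 2 and 3.

The operator (3.10) is monotone, and its Lipschitz constant is bounded in terms of $\kappa$. Each of its values costs two evaluations of $A$. Let $0<\varepsilon<1/(8\kappa)$, and let $x$ satisfy (2.3). The method returns a point $\hat x$ minimizing $J$ on the finite set
$$\{0\}\cup\{t_ix:\ t_i=a(1+\varepsilon)^i\le b,\ i=0,1,\dots\}.\tag{3.13}$$
In particular, $J(\hat x)\le0$.

We first bound the error term in (2.3). The function $\ell(y)=\langle A0,y\rangle+g(y)$ belongs to $\Gamma_0(H)$, vanishes at $0$, and satisfies
$$\|y\|^2+\ell(y)\le J(y)\le\kappa\|y\|^2+\ell(y).\tag{3.14}$$
Thus $M=-J_*$ is finite and nonnegative. If $\|y\|^2+\ell(y)\le0$, then
$$-M\le J\Big(\frac y{2\kappa}\Big)\le\frac{\|y\|^2}{4\kappa}+\frac{\ell(y)}{2\kappa}\le-\frac{\|y\|^2}{4\kappa},$$
so $\|y\|^2\le4\kappa M$. This applies to every $y$ with $J(y)\le0$.

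It also applies to $x$. Indeed, $La=2+\xi\ge2$ and $q$ is monotone, so
$$\langle Dx,x\rangle=La\|x\|^2+\langle q_b-q_a,x\rangle+(s-1)\langle q_b,x\rangle\ge2\|x\|^2+\langle A0,x\rangle,$$
while (2.3) with $y=0$ gives $\langle Dx,x\rangle+g(x)\le\varepsilon\|x\|^2$.

Put $\psi(t)=\langle A(tx),x\rangle+g(x)$. From (3.11) and (2.3), we now obtain
$$J(y)\ge\int\psi\,d\nu-8\varepsilon\kappa M\qquad\text{whenever }J(y)\le0.\tag{3.15}$$
The function $\psi$ is nondecreasing. Also, $J(tx)\le t\psi(t)$ on $[a,b]$. This follows from convexity and $b=1$ in type 2, and from homogeneity in type 3. Given $t\in[a,b]$, choose $i$ with $t_i\le t<(1+\varepsilon)t_i$. Then
$$\psi(t)\ge\psi(t_i)\ge\frac{J(\hat x)}{t_i}\ge(1+\varepsilon)\frac{J(\hat x)}t.$$
We integrate and take the infimum over $y$ in (3.15). By (3.3), the result is
$$J(\hat x)\le\frac{1-8\varepsilon\kappa}{(1+\varepsilon)\rho_j}\,J_*.\tag{3.16}$$
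Lemma 2.5 with a small $\varepsilon$ completes the proof of (i).

*Step 5.* We show that the left side of (3.5) can almost be attained at a hidden point.

Fix a unit vector $e$, and write $x=x^1e+x'$ with $x'\perp e$. Let $\chi_0\in\Gamma_0(\mathbb R)$, and let $A_0$ be its operator on $\mathbb R$. The function $\chi(x)=\chi_0(x^1)+\|x'\|^2/(2s)$ corresponds to
$$Ax=A_0(x^1)e+sx',$$
for which $p(x)'=sx'$ and $q(x)'=x'$. Let $\bar p,\bar q$ be real numbers such that $\bar p+\bar q=L$ and
$$V:=\chi_0(\bar p)+\chi_0^*(\bar q)+(1-\bar q)^2<\infty.$$
Given $\varepsilon>0$, choose $\alpha>0$ and $\delta\in(0,1)$ with
$$s\alpha^2=\chi_0(\bar p)+\chi_0^*(\bar q)-\bar p\bar q+2\varepsilon,\qquad s\alpha^2\delta^2\le2\varepsilon.$$
These numbers do not depend on $H$. For a unit vector $w\perp e$, put
$$K_w=\{x\in H:\langle w,x'\rangle\le\delta\|x'\|\}.$$
We claim that there is $A_w\in\mathcal G_\kappa$ such that
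$$A_w=A\ \text{ on }K_w,\qquad\langle A_wy_w,y_w\rangle=V+2\varepsilon\ \text{ for }y_w=e+\alpha w.\tag{3.17}$$

Set $P=\bar pe+s\alpha w$ and $Q=\bar qe+\alpha w$, so that $P+Q=Ly_w$. Consider the affine functions
$$l(z)=\langle Q,z\rangle-\chi_0^*(\bar q)-\varepsilon,\qquad l_x(z)=\chi(p(x))+\langle q(x),z-p(x)\rangle.$$
We have $l_x\le\chi$ and $l(P)=\chi_0(\bar p)+\varepsilon$. By the Fenchel–Young and subgradient inequalities for $\chi_0$, respectively, both $\chi(p(x))-l(p(x))$ and $l(P)-l_x(P)$ are at least
$$\varepsilon+\frac s2\|x'\|^2-s\alpha\langle w,x'\rangle.$$
For $x\in K_w$, this quantity is at least $\varepsilon-s\alpha^2\delta^2/2\ge0$.

Define $\chi_w=\max\{l,\ \sup_{x\in K_w}l_x\}$. The preceding inequalities show that $\chi_w(P)=l(P)$, and that $\chi_w(p(x))=l_x(p(x))$ for $x\in K_w$. Hence $\chi_w\in\Gamma_0(H)$, and
$$Q\in\partial\chi_w(P),\qquad q(x)\in\partial\chi_w(p(x)),\quad\forall x\in K_w.$$
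The operator $A_w$ determined by $\chi_w$ therefore agrees with $A$ on $K_w$. By (2.1),
$$\langle A_wy_w,y_w\rangle=\langle P,Q\rangle+\|y_w-Q\|^2=\bar p\bar q+s\alpha^2+(1-\bar q)^2=V+2\varepsilon.$$
This proves (3.17).

*Step 6.* We choose the one-dimensional data. In each case $g=\iota_\Omega$ and $y_w\in\Omega$.

For type 1, take
$$\Omega=\{x:x^1=1\},\qquad\chi_0(t)=\theta\max\{t-L+\theta,0\},\qquad\bar p=L,\qquad\bar q=0.$$
Since $0\in\partial\chi_0(0)$ and $0\in K_w$, we have $A0=A_w0=0$. Since $\theta\in\partial\chi_0(L-\theta)$, we have
$$A_0(1)=1+(s-1)\theta=\rho_1(1+\theta^2).$$
Also, $\chi_0(L)=\theta^2$ and $\chi_0^*(0)=0$. Thus
$$J_*=\rho_1(1+\theta^2),\qquad V=1+\theta^2.\tag{3.18}$$

For types 2 and 3, put $A_0(t)=-R/t$ on $[a,b]$, and continue it to the left of $a$ by its tangent line. In type 3, take $\Omega=H$ and continue $A_0$ to the right of $b$ by its tangent line. In type 2, take $\Omega=\{x:x^1\le1\}$ and continue $A_0$ to the right of $b=1$ with slope $1$. By Lemma 3.2, all slopes lie in $[1,\kappa]$, so Lemma 2.4 supplies $\chi_0$.

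The tangent lines of the concave function $-R/t$ lie above it for $t>0$, and $A_0(t)<0$ for $t\le0$. Hence $tA_0(t)\ge-R$ for all feasible $t$, with equality on $[a,b]$. This gives $J_*=-R$.

We now use the notation of Step 3 on $\mathbb R$ with $x=1$. The definition of $\zeta$ gives $q_b-q_a=\zeta$. Put
$$\bar q=q_a-(s-1)\gamma_0,\qquad\bar p=p_b+(s-1)\gamma_1.$$
By (3.1), $\bar p+\bar q=L$ and $p_a-q_b=2(1-\bar q)$.

We check the two inclusions in (3.6) for $u=q_b$ and $v=p_a$.

* If $\gamma_1=0$, then $q_b\in\partial\chi_0(\bar p)$ is immediate. If $\gamma_1>0$, then $A_0$ has slope $1$ on $[b,\infty)$. There $q_t=q_b$ while $p_t$ takes every value in $[p_b,\infty)$, so the inclusion again holds.
* If $\gamma_0=0$, then $\bar q\in\partial\chi_0(p_a)$ is immediate. If $\gamma_0>0$, we are in case (c), and $A_0$ has slope $R/a^2=\kappa$ on $(-\infty,a]$. There $p_t=p_a$ while $q_t$ takes every value in $(-\infty,q_a]$, so the inclusion again holds.

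Equality therefore holds in (3.5) with $y=1$, and (3.12) gives $V=\int A_0\,d\nu$. Thus
$$J_*=-R,\qquad V=-\rho_jR.\tag{3.19}$$

All these problems have the form (1.3) with $C=\Omega$, $S_i=I$, $F=0$, and $h=0$.

*Step 7.* We prove (ii) and (iii).

Let $1\le\rho<\rho_j$, and let $J_w$ be the objective with $A_w$ in place of $A$. We have $J_w=J\ge J_*$ on $K_w$, and $\inf J_w\le V+2\varepsilon$. By (3.18) or (3.19), we can fix $\varepsilon=\varepsilon(\kappa,\rho)$ so small that $K_w$ contains no $\rho$-solution for $J_w$.

Run the method on $A$. If all its evaluation points and its output lie in $K_w$, then the run on $A_w$ with the same seed is identical, and it fails.

On $\mathbb R^{d+1}$, choose $w$ uniformly on the unit sphere of $e^\perp$, independently of the seed. The run on $A$ does not depend on $w$. By Lemma 2.3, each of its at most $N+1$ points lies outside $K_w$ with probability at most $\exp(-d\delta^2/2)$. The success probability, averaged over $w$, is thus at most $(N+1)\exp(-d\delta^2/2)$. Some $w$ satisfies the same bound, which proves (ii).

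If $H$ is infinite-dimensional, take an orthonormal sequence $\{w_n\}$ in $e^\perp$. Every point of $H$ lies in $K_{w_n}$ for all large $n$. The run on $A$ almost surely has finitely many points, so by dominated convergence the success probability on $A_{w_n}$ tends to $0$. This proves (iii). □

Lemma 2.5 uses the proximity operator of $g$, which may be unavailable when $\Omega$ is known only through $F$ and the $S_i$. In that situation the scheme (1.1) yields the same ratios in the limit.

**Corollary 3.4.** *Suppose that (1.3) leads to a problem (1.4) of type $j$ with $A\in\mathcal G_\kappa$. Define $D$ by (3.8) if $j=1$ and by (3.10) otherwise. Run (1.1) with $f$ replaced by $0$ and $B$ replaced by $D+\nabla G+\varepsilon I$, using parameters that satisfy Lemma 2.1 for these new data.*

(i) *If $j=1$ and $\varepsilon=0$, the iterates converge strongly to a $\rho_1$-solution.*

(ii) *If $j\in\{2,3\}$ and $0<\varepsilon<1/(8\kappa)$, the iterates converge strongly to a point $x$. The best point of (3.13) is then a $\rho$-solution with $\rho=(1+\varepsilon)\rho_j/(1-8\varepsilon\kappa)$.*

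*Proof.* The new operator is Lipschitzian and strongly monotone. By Lemma 2.1, the iterates converge to $x\in\Omega$ with
$$\langle Dx+\nabla G(x)+\varepsilon x,y-x\rangle\ge0,\quad\forall y\in\Omega.$$
Since $G$ is convex, $x$ satisfies (2.3). Apply (3.9) or (3.16). □

*Remark 3.5.* Some normalization is necessary. In the type 1 construction, subtract $c_0e$ from both $A$ and $A_w$, where $V+2\varepsilon<c_0<J_*$. This lowers both objectives by $c_0$ on $\Omega$. The new $J_w$ has a negative infimum but is positive on $K_w$. By Step 7, even finding a point whose value has the correct sign then takes exponentially many evaluations.

*Remark 3.6.* For $A\in\mathcal G_\kappa$ and $x\in\Omega$, the dual gap $\sup_{y\in\Omega}\langle Ay,x-y\rangle$ equals $-J_*$ for a translated problem of type 2. Likewise, the Fitzpatrick gap $\sup_y\langle Ay-x^*,x-y\rangle$ comes from a problem of type 3. Theorem 3.3(i) encloses these gaps in intervals $[v,\rho v]$ for any $\rho>\rho_2$ and any $\rho>\rho_3$, respectively. If $\rho<\rho_j$, no such interval contains the gaps of both $A$ and $A_w$ in Step 7. Hence these factors cannot be improved by a deterministic method with a dimension-free number of evaluations.

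Finally, we drop the gradient assumption. Here we determine the threshold only up to a constant factor.

**Theorem 3.7.** *Consider the problems (1.4) of any one of the three types with $A\in\mathcal M_\kappa$. A $\kappa$-solution can be found with one evaluation of $A$. On the other hand, parts (ii) and (iii) of Theorem 3.3 hold for this class with $\rho_j$ replaced by*
$$\rho_0=\frac{(1+\gamma)^2}{1+2\gamma}>\max\Big\{1,\frac\kappa5\Big\},\qquad\gamma=(\sqrt2-1)(\kappa-1).$$

*Proof.* The bounds (3.14) hold for every $A\in\mathcal M_\kappa$. Evaluate $A0$, and let $x$ minimize $\kappa\|\cdot\|^2+\ell$. In type 1, for every $y$,
$$J(x)\le\kappa\|y\|^2+g(y)\le\kappa J(y).$$
In types 2 and 3, comparison with $y/\kappa$ gives
$$J(x)\le\frac{\|y\|^2+\ell(y)}\kappa\le\frac{J(y)}\kappa.$$

For the lower bound, let $0<\delta<1$, keep the notation $e$, $w$, $K_w$, and put
$$\phi_w(x')=\frac{\max\{\langle w,x'\rangle-\delta\|x'\|,0\}}{1+\delta},\qquad T_wx=x-2\phi_w(x')e.$$
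The function $\phi_w$ is $1$-Lipschitzian. With $d_1=|x^1-y^1|$ and $d_2=\|x'-y'\|$, we obtain
$$\begin{gathered}
\langle T_wx-T_wy,x-y\rangle\ge(d_1-d_2)^2\ge0,\\
\|T_wx-T_wy\|^2\le(d_1+2d_2)^2+d_2^2\le(1+\sqrt2)^2\|x-y\|^2.
\end{gathered}$$
Thus $A_w=I+\gamma T_w$ belongs to $\mathcal M_\kappa$. It is positively homogeneous and agrees on $K_w$ with $A=(1+\gamma)I\in\mathcal M_\kappa$. At $y=e+\frac\gamma{1+\gamma}w$,
$$c_\delta:=\langle A_wy,y\rangle=1+\gamma+\frac{\gamma^2}{1+\gamma}\Big(1-2\,\frac{1-\delta}{1+\delta}\Big)\longrightarrow\frac{1+\gamma}{\rho_0}\qquad(\delta\to0).$$

For type 1, take $\Omega=\{x:x^1=1\}$. Then $J_*=1+\gamma$ and $J_w(y)=c_\delta$. For types 2 and 3, take $\Omega=H$ and subtract $2e$ from both operators. Then $J_*=-1/(1+\gamma)$ and $J_w(y/c_\delta)=-1/c_\delta$. If $\rho<\rho_0$ and $\delta$ is small, $K_w$ contains no $\rho$-solution for $J_w$, and the argument of Step 7 applies.

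Lastly, $\rho_0>1$ because $\gamma>0$, and $\rho_0\ge\frac\gamma2+\frac34>\frac\kappa5$. □

## 4. Numerical Example

We compare the original and the modified scheme on a problem whose limits can be computed exactly.

*Example 4.1.* Take $H=C=\mathbb R$, $S_i=I$, and $F=0$, so that $\Omega=\mathbb R$. Let
$$Bx=\min\Big\{9x,\ x+\frac89\Big\},\qquad rf\equiv\mu.$$
Then $A=B$, $\kappa=9$, and $g(x)=G(x)=-2x$, so the problem has type 3. The objective is
$$J(x)=\begin{cases}9x^2-2x,&x\le1/9,\\x^2-\frac{10}9x,&x\ge1/9.\end{cases}$$
Its minimum is $J_*=J(5/9)=-25/81$.

The original scheme (1.1) converges to the solution $z=1/9$ of $Bz=1$. Here $J(z)=-1/9$, so $J_*/J(z)=25/9$.

For the modified scheme, $s=3$, $a=5/8$, and $b=9/8$. For $t\ge1/9$, we have $q(t)=4/9$ and $p(t)=4t-4/9$. Hence
$$Dx+G'(x)=\frac52x-\frac{10}9\qquad\text{whenever }ax\ge\frac19.$$
The limit in Corollary 3.4 is $20/(45+18\varepsilon)$, which tends to $4/9$ as $\varepsilon\to0$. The search segment tends to $[5/18,1/2]$, on which the least value is $J(1/2)=-11/36$. The achieved ratio therefore tends to $100/99$, within the guarantee $\rho_3=2\ln(9/5)$.

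Table 1 lists the thresholds for several condition numbers.

**Table 1:** The thresholds (1.5) for gradient operators, rounded to three decimals.

| $\kappa$ | $\rho_1$ | $\rho_2$ | $\rho_3$ |
|---|---|---|---|
| $4$ | 1.207 | 1.078 | 1.070 |
| $9$ | 1.618 | 1.183 | 1.176 |
| $10^2$ | 5.028 | 1.754 | 1.752 |
| $10^4$ | 50.003 | 3.604 | 3.604 |

## References

[1] G. Marino and H.-K. Xu, "A general iterative method for nonexpansive mappings in Hilbert spaces," *Journal of Mathematical Analysis and Applications*, vol. 318, pp. 43–52, 2006.

[2] M. Tian, "A general iterative algorithm for nonexpansive mappings in Hilbert spaces," *Nonlinear Analysis*, vol. 73, pp. 689–694, 2010.

[3] I. Yamada, "The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings," in *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, pp. 473–504, North-Holland, 2001.

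[4] H. Che, M. Li, and X. Pan, "Convergence theorems for equilibrium problems and fixed-point problems of an infinite family of $k_i$-strictly pseudocontractive mapping in Hilbert spaces," *Journal of Applied Mathematics*, vol. 2012, Article ID 416476, 2012.

[5] E. Sulaver, "Strong viscosity convergence and weight-dependent rates for countable $W$-mapping systems," arXiv:2612.42517.

[6] T. Roughgarden and É. Tardos, "How bad is selfish routing?" *Journal of the ACM*, vol. 49, pp. 236–259, 2002.

[7] G. Perakis, "The 'price of anarchy' under nonlinear and asymmetric costs," *Mathematics of Operations Research*, vol. 32, pp. 614–628, 2007.

[8] B. Chen, J. Jiang, and S. Jasin, "Decentralized multi-product pricing: diagonal dominance, Nash equilibrium, and price of anarchy," arXiv:2601.18117.

[9] A. Roth, J. Ullman, and Z. S. Wu, "Watch and learn: optimizing from revealed preferences feedback," in *Proceedings of the 48th ACM Symposium on Theory of Computing*, 2016.

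[10] M.-F. Balcan, A. Blum, and Y. Mansour, "Item pricing for revenue maximization," in *Proceedings of the 9th ACM Conference on Electronic Commerce*, 2008.

[11] S. Fitzpatrick, "Representing monotone operators by convex functions," *Proceedings of the Centre for Mathematical Analysis, Australian National University*, vol. 20, pp. 59–65, 1988.

[12] G. Carlier, "Fenchel–Young inequality with a remainder and applications to convex duality and optimal transport," *SIAM Journal on Optimization*, vol. 33, pp. 1463–1472, 2023.

[13] A. B. Taylor, J. M. Hendrickx, and F. Glineur, "Smooth strongly convex interpolation and exact worst-case performance of first-order methods," *Mathematical Programming*, vol. 161, pp. 307–345, 2017.

[14] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[15] J.-J. Moreau, "Proximité et dualité dans un espace hilbertien," *Bulletin de la Société Mathématique de France*, vol. 93, pp. 273–299, 1965.

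[16] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd edition, Springer, 2017.

[17] K. Ball, "An elementary introduction to modern convex geometry," in *Flavors of Geometry*, pp. 1–58, Cambridge University Press, 1997.
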